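\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\oy}{\overline{y}}
\newcommand{\oZ}{\overline{Z}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{SPDEs with space interactions and square-root noise:\\ positivity and a maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

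\begin{abstract}
We study population SPDEs with space interactions whose noise coefficient is non-local and not Lipschitz continuous. The model case is
\[
dY=\big(\tfrac12\Delta Y+\alpha\oY-uY\big)dt+\big(h\sqrt{Y\oY}+\beta Y\big)dB
\]
on $\R^n$ or the torus. Here $\oY$ is the mean of $Y$ over a ball, $B$ is a real Brownian motion, $u$ and $\beta$ are bounded, and the initial density is nonzero, bounded, H\"older continuous and integrable. For $h^2<4\alpha$ there is a unique nonnegative solution. For $h^2<2\alpha$ it is almost surely strictly positive at all positive times and all points, and an example on the torus shows that the constant $2$ cannot be increased. For compact convex control sets and smooth costs of polynomial growth, we prove a necessary maximum principle in the whole range $h^2<4\alpha$. This includes cases where the state reaches zero, a point at which the noise coefficient is not differentiable. The adjoint equation has a unique transposition solution in a space weighted by the state. We apply the results to a vaccination problem.
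\end{abstract}

\section{Introduction}

The aim of this paper is to extend the theory of SPDEs with \emph{space interactions} of Agram, Hilbert, Makhlouf \& \O ksendal \cite{AHMO} to noise coefficients of square-root type. Let $D$ be $\R^n$ or the torus $\R^n/\mathbb{Z}^n$, let $L=\frac12\Delta$, and let $\rho$ be a probability measure on $D$. The space mean and its adjoint are
\[
\overline{\varphi}(x)=\int_D\varphi(x+y)\rho(dy),\qquad
\varphi^*(x)=\int_D\varphi(x-y)\rho(dy).
\]
The main example is the uniform distribution on a ball centred at $0$. Throughout, $B$ is a real Brownian motion on $[0,T]$ and $\{\mathcal F_t\}$ is its augmented filtration.

\begin{example}\label{model}
Suppose that the density $Y(t,x)$ of a population satisfies
\begin{equation}\label{ex}
dY=\big(LY+\alpha\oY-uY\big)dt+\big(h\sqrt{Y\oY}+\beta Y\big)dB(t),\qquad Y(0)=\xi\ge0,
\end{equation}
where $\alpha>0$ and $h\ge0$ are constants, and $\beta$ and the control $u$ are bounded predictable fields. The term $\beta Y$ is environmental noise. The term $h\sqrt{Y\oY}$ has variance proportional to $Y\oY$, the rate of encounters between individuals at $x$ and their neighbours.
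\end{example}

For $h=0$ this is the population model of \cite{AHMO}. Theorems 2.1 and 3.2 there give existence, uniqueness, an iteration and nonnegativity for its uncontrolled version, and Theorem 4.6 there is a necessary maximum principle for coefficients with bounded derivatives. For $h>0$ the derivative of the noise coefficient contains $\frac h2(\oY/Y)^{1/2}$, so none of these results applies. We prove counterparts of all three, and we replace nonnegativity by strict positivity under a condition whose constant is optimal.

We treat \eqref{ex} as a case of the equation
\begin{equation}\label{state}
dY=\big(LY+b(t,x,Y,\oY)\big)dt+\sigma(t,x,Y,\oY)dB(t),\qquad Y(0)=\xi,
\end{equation}
with coefficients of the form
\begin{equation}\label{form}
\sigma=2\sqrt y\,S,\qquad b=S^2+K^2+2\sqrt y\,F,
\end{equation}
where $S,K,F$ are Lipschitz functions of $v=\sqrt y$ and $w=\sqrt{\oy}$. If $h^2<4\alpha$, Example \ref{model} corresponds to
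\begin{equation}\label{SKF}
S=\frac{hw+\beta v}2,\qquad K=\sqrt{\alpha-\frac{h^2}4}\;w,\qquad
F=-\frac{h\beta}4w-\Big(\frac u2+\frac{\beta^2}8\Big)v .
\end{equation}

The uniqueness method of Yamada \& Watanabe \cite{YW} and its extensions to SPDEs, such as \cite{MPS}, concern noise coefficients that depend on the solution at the same point only. We use a regularised Hellinger distance instead. This method, with the corresponding constant $4$, was used by Xiong \& Xu \cite{XX} for cyclic catalytic reaction-diffusion systems on an interval. Section 2 adapts it to space interactions. The main new results are those of Sections 3 and 4.

Strict positivity for stochastic heat equations goes back to Mueller \cite{Mu}. The general results of Chen \& Huang \cite{CH} and Fan, Sun \& Yang \cite{FSY} assume Lipschitz coefficients, and Han, Kim \& Yi \cite{HKY2} allow a logarithmic correction. For noise coefficients $y^\gamma$ with $\gamma<1$ and no interaction, compact supports are preserved \cite{MPe,HKY1}. Repulsion from zero by a singular drift is studied, for white noise, in \cite{MPa,DMZ}. Our condition $h^2<2\alpha$ is the strict form of Feller's condition \cite{Fe} for the scalar equation $dX=\alpha\,dt+h\sqrt X\,dB$. Its constant does not depend on $n$, although zeros must be excluded at all points of $D$ at once.

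Maximum principles for SPDEs have been developed by Bensoussan \cite{Be}, Du \& Meng \cite{DM}, Fuhrman, Hu \& Tessitore \cite{FHT}, L\"u \& Zhang \cite{LZ} and Stannat \& Wessels \cite{SW}, among others. Fuhrman \& Orrieri \cite{FO} allow a dissipative drift. Several of these works cover nonconvex control sets, but all require the noise coefficient to be Lipschitz in the state. We know of no earlier necessary maximum principle for an SPDE with square-root noise.

The paper is organised as follows.
\begin{itemize}
\item Section 2 gives existence, uniqueness and an iteration for \eqref{state}, for bounded, integrable, H\"older continuous $\xi\ge0$ (Theorem \ref{exist}). For \eqref{ex} the condition is $h^2<4\alpha$.
\item Section 3 treats positivity, for $\xi\ne0$ and kernels such as the mean over a ball. The solution of \eqref{ex} is positive almost everywhere if $h^2<4\alpha$, and everywhere on $(0,T]\times D$ if $h^2<2\alpha$ (Theorem \ref{pos}). For $2\alpha<h^2<4\alpha$ it can reach zero on the torus (Theorem \ref{sharp}).
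\item Section 4 solves the adjoint equation (Theorem \ref{adj}) and proves the necessary maximum principle (Theorem \ref{mp}), for compact convex control sets and states that are positive almost everywhere.
\item Section 5 applies these results to optimal vaccination.
\end{itemize}
We do not decide strict positivity at $h^2=2\alpha$. Nor do we treat $h^2\ge4\alpha$, or the boundary value problems and the sufficient maximum principle of \cite{AHMO}.

\section{Solutions of SPDEs with space interactions and square-root noise}

Let $P_t$ be the semigroup of $L$, and let $|\cdot|_p$ and $\langle\cdot,\cdot\rangle$ be the norm and pairing of $L^p(D)$. We write $\LL^p$ for the predictable fields in $L^p(\Omega\times[0,T]\times D)$ and $\|\cdot\|$ for the norm of $\LL^2$. ``Almost everywhere'' refers to $P\otimes dt\otimes dx$, and $\iint$ means $\int_0^T\!\int_D\,dx\,dt$. Let $\cY$ be the set of nonnegative continuous adapted fields with
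\begin{equation}\label{class}
\E\sup_{t,x}Y(t,x)^p+\sup_t\E|Y(t)|_p^p<\infty\qquad\text{for all }p\ge1 .
\end{equation}
For $Y\in\cY$ we always put $V=\sqrt Y$ and $W=\sqrt{\oY}$. The triangle inequality in $L^2(\rho)$ gives
\begin{equation}\label{WV}
|W-W'|_2\le|V-V'|_2 .
\end{equation}

An equation $dX=(LX+\mu)dt+\nu\,dB$ is understood in the mild sense:
\[
X(t)=P_tX(0)+X^0(t),\qquad X^0(t)=\int_0^tP_{t-r}\mu(r)dr+\int_0^tP_{t-r}\nu(r)dB(r).
\]
We use the standard estimates
\begin{equation}\label{conv}
\E|X^0(t)|_p^p\le C_p\E\int_0^t(|\mu|_p^p+|\nu|_p^p)dr,\qquad
\E\|X^0\|^p_{C^{1/4}([0,T]\times D)}\le C_p\E\int_0^T(|\mu|_p^p+|\nu|_p^p)dr .
\end{equation}
The first holds for $p\ge2$ by the Burkholder-Davis-Gundy (BDG) inequality. The second holds for all large $p$ by the factorisation method \cite[Chapter 5]{DZ}. H\"older norms include the supremum norm.

\medskip\noindent\textbf{Assumptions on $(\xi,b,\sigma)$.} The function $\xi\ge0$ is deterministic, bounded, integrable and uniformly H\"older continuous. The coefficients are given by \eqref{form}, where $c=(S,K,F)$ is a predictable function of $(\omega,t,x)$ for each $(v,w)\in[0,\infty)^2$. We suppress $(\omega,t,x)$. For a constant $C_0$ and some $\chi\in\cY$:
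\begin{itemize}
\item[(A1)] $|c(v,w)-c(v',w')|\le C_0(|v-v'|+|w-w'|)$ and $|c(0,0)|^2\le\chi$.
\item[(A2)] $K\ge0$ and $|S(0,w)|+|F(0,w)|\le C_0K(0,w)$.
\end{itemize}
These hold for \eqref{SKF} when $h^2<4\alpha$. They imply
\begin{equation}\label{growth}
|S|+|F|\le C(K+v),\qquad |c|^2+|b|+|\sigma|\le C(\chi+y+\oy).
\end{equation}

\begin{lemma}\label{ito}
Let $X$ be a continuous field with values in $O=\R^d$ or $O=[0,\infty)^d$, with $dX=(LX+\mu)dt+\nu\,dB$. Suppose that $\sup_{t,x}(|X|+|\mu|+|\nu|)$ has moments of all orders. Let $\Phi\in C^2(O)$ be convex with derivatives of polynomial growth, and put
\[
\mathcal A\Phi=\Phi'(X)\mu+\tfrac12\Phi''(X)(\nu,\nu).
\]
Then for fixed $s<t$ and $x$, almost surely,
\[
\Phi(X(t,x))\le P_{t-s}\Phi(X(s))(x)+\int_s^tP_{t-r}\mathcal A\Phi(x)\,dr+\int_s^tP_{t-r}(\Phi'(X)\nu)(x)\,dB(r).
\]
\end{lemma}

\dproof For $\eta>0$ the field $X^\eta=P_\eta X$ is smooth in $x$, takes values in $O$, and satisfies $dX^\eta=(LX^\eta+P_\eta\mu)dt+P_\eta\nu\,dB$ at each point. By convexity, $\Phi'(X^\eta)LX^\eta\le L\Phi(X^\eta)$. It\^o's formula for $\Phi(X^\eta)$, written in mild form, therefore gives the claim for $(X^\eta,P_\eta\mu,P_\eta\nu)$. As $\eta\to0$, $X^\eta\to X$ everywhere and $(P_\eta\mu,P_\eta\nu)\to(\mu,\nu)$ a.e. We conclude by dominated convergence and the It\^o isometry.
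\fproof

We say that a triple $c=(S,K,F)$ of predictable fields \emph{drives} $Y\in\cY$ if $|c|^2$ is bounded by an element of $\cY$, $K\ge0$, $|S|+|F|\le C(K+V)$, and
\[
dY=(LY+S^2+K^2+2VF)dt+2VS\,dB .
\]

\begin{lemma}\label{hell}
\begin{itemize}
\item[(i)] If $c$ drives $Y$, then $c=0$ a.e. on $\{Y=0\}$.
\item[(ii)] If also $c'$ drives $Y'$ and $Y'(0)=Y(0)$, then
\begin{equation}\label{H}
\E|V(t)-V'(t)|_2^2+\E\int_0^t\!\int_{\{VV'>0\}}\frac{(KV'-K'V)^2}{VV'}\,dx\,dr\le e^T\,\E\int_0^t|c-c'|_2^2\,dr .
\end{equation}
\end{itemize}
\end{lemma}

\dproof (i): Put $j_\eps(y)=\sqrt{y/(y+\eps)}$, $V_\eps=\sqrt{Y+\eps}$, and
\[
S_\eps=j_\eps(Y)S,\qquad K_\eps=\big(K^2+(1-j_\eps(Y)^2)S^2\big)^{1/2},\qquad F_\eps=j_\eps(Y)F .
\]
Lemma \ref{ito} with $\Phi=-\sqrt{y+\eps}$ gives
\begin{equation}\label{super}
V_\eps(t,x)\ge P_{t-s}V_\eps(s)(x)+\int_s^tP_{t-r}\Big(\frac{K_\eps^2}{2V_\eps}+F_\eps\Big)(x)\,dr+\int_s^tP_{t-r}S_\eps(x)\,dB(r).
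\end{equation}
Hence $\E\int_0^TP_{T-r}(K^2/V_\eps)(x)dr$ stays bounded as $\eps\to0$. The heat kernel is positive, so $K=0$ a.e. on $\{Y=0\}$. The same then holds for $S$ and $F$.

(ii): The function $\Phi=(\sqrt{y+\eps}-\sqrt{y'+\eps})^2$ is convex, and for $X=(Y,Y')$ we have
\begin{align*}
\mathcal A\Phi&=(V_\eps-V'_\eps)\Big(\frac{K_\eps^2}{V_\eps}-\frac{(K_\eps')^2}{V'_\eps}+2F_\eps-2F'_\eps\Big)+(S_\eps-S'_\eps)^2\\
&=(S_\eps-S'_\eps)^2+(K_\eps-K'_\eps)^2+2(V_\eps-V'_\eps)(F_\eps-F'_\eps)-\frac{(K_\eps V'_\eps-K'_\eps V_\eps)^2}{V_\eps V'_\eps}.
\end{align*}
Take expectations in Lemma \ref{ito} with $s=0$ and integrate over $x$. By (i), $c_\eps=(S_\eps,K_\eps,F_\eps)\to c$ a.e. Since $|c_\eps|\le|c|$, the convergence also holds in $\LL^2$, and likewise for $c'$. Let $\eps\to0$, using Fatou's lemma for the last term. Then \eqref{H} follows from $2(V-V')(F-F')\le(V-V')^2+(F-F')^2$ and Gronwall's lemma.
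\fproof

\begin{theorem}\label{exist}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] Equation \eqref{state} has a unique solution $Y\in\cY$. The quantities \eqref{class} are bounded in terms of $p,n,T,C_0,\chi$ and $\xi$.
\item[(ii)] Choose $Y_0\in\cY$, and let $Y_m$ solve \eqref{state} with $\oY$ replaced by $\oY_{m-1}$. Then
\[
\sup_t\E\big|\sqrt{Y_m(t)}-\sqrt{Y(t)}\big|_2^2\le C^{m+1}/m!\,.
\]
\end{itemize}
\end{theorem}

\dproof (i): A solution is driven by $c(V,W)$. Uniqueness therefore follows from \eqref{H}, (A1), \eqref{WV} and Gronwall's lemma. We prove existence in three steps.

\emph{Step 1.} For $\delta>0$ replace $c$ in \eqref{form} by
\[
c^\delta=\big(j_\delta(y)S,\;K,\;j_\delta(y)F\big),\quad\text{with $S,K,F$ evaluated at }\big(j_\delta(y)\sqrt y,\;j_\delta(\oy)\sqrt{\oy}\big).
\]
The bounds \eqref{growth} hold uniformly in $\delta$. The functions $j_\delta(y)\sqrt y$ and $j_\delta(y)^2$ are Lipschitz. So the new coefficients $b^\delta,\sigma^\delta$ become bounded and Lipschitz if we replace $(y,\oy)$ by $(y^+\wedge k,\oy^+\wedge k)$ and switch them off once $\sup_x\chi$ exceeds $k$. The contraction principle gives a unique solution of the truncated equation in $L^2(D)$, and it is continuous by \eqref{conv}. For $y\le0$ we have $\sigma^\delta=0$ and $b^\delta\ge0$, so Lemma \ref{ito} with $\Phi=(y^-)^3$ shows that this solution is nonnegative.

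By \eqref{conv}, \eqref{growth} and Gronwall's lemma, \eqref{class} holds for $p\ge2$ uniformly in $k$ and $\delta$. We can thus remove the truncation and obtain a solution $Y^\delta$. Taking expectations gives $\E Y^\delta\le m$, where $m$ solves the linear equation
\[
m(t)=P_t\xi+C\int_0^tP_{t-r}(\E\chi+m+\overline m)\,dr .
\]
Since $\sup_t|m(t)|_1<\infty$, \eqref{class} holds uniformly in $\delta$ for all $p\ge1$.

\emph{Step 2.} Now let $c^\delta=(S^\delta,K^\delta,F^\delta)$ denote the triple that drives $Y^\delta$. We have $(1-j_\delta(y))^2\le\delta/(y+\delta)$. So (A1) and \eqref{growth} give
\[
|c^\delta-c(V^\delta,W^\delta)|^2\le C\Big(\frac{\sqrt\delta\,(K^\delta)^2}{\sqrt{Y^\delta+\delta}}+Y^\delta\wedge\delta+\oY^\delta\wedge\delta\Big).
\]
The last two terms tend to $0$ in $\LL^1$, because their expectations are at most $m\wedge\delta$ and $\overline m\wedge\delta$. For the first term use \eqref{super} with $\eps=\delta$, $s=0$ and $t=T$. Subtract $\sqrt\delta$, multiply by $\sqrt\delta$, take expectations and integrate over $x$. This gives
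\[
\frac12\E\iint\frac{\sqrt\delta\,(K^\delta)^2}{\sqrt{Y^\delta+\delta}}\le\int_Dm(T)\wedge\sqrt{\delta m(T)}\,dx+\big\|\sqrt{Y^\delta\wedge\delta}\big\|\,\|F^\delta\|\longrightarrow0 .
\]

\emph{Step 3.} By Step 2, \eqref{H} and Gronwall's lemma, $V^\delta$ converges in $\LL^2$ to some $V$, and $c^\delta\to c(V,W)$ in $\LL^2$. Hence the drift and noise coefficients of $Y^\delta$ converge in $\LL^1$. They are bounded in every $\LL^p$, so they converge in every $\LL^p$. By \eqref{conv}, $Y=V^2$ has a version in $\cY$ with $\E\sup_{t,x}|Y^\delta-Y|^p\to0$, and this version solves \eqref{state}.

(ii): Each $Y_m$ exists by (i), applied to $c(v,W_{m-1})$ with $C(\chi+\oY_{m-1})$ in place of $\chi$. Put $e_m(t)=\E|V_m(t)-V(t)|_2^2$. By \eqref{H} and \eqref{WV}, $e_m(t)\le C\int_0^t(e_m+e_{m-1})dr$. Hence $e_m(t)\le C'\int_0^te_{m-1}dr$, and the bound follows by induction.
\fproof

\section{Feller's condition and strict positivity}

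We use two further assumptions.
\begin{itemize}
\item[(A3)] $\xi\ne0$, $c(0,0)=0$, $K(0,w)>0$ for $w>0$, and the finite sums of points of $\operatorname{supp}\rho$ are dense in $D$.
\item[(A4)] $S(0,w)=S_0(w)$ and $K(0,w)\ge K_0(w)$, where $S_0,K_0$ are continuous functions of $w$ alone and $K_0(w)>|S_0(w)|$ for $w>0$.
\end{itemize}
The condition on $\rho$ holds for the mean over a ball. For \eqref{SKF}, (A4) says that $\alpha-h^2/4>h^2/4$, that is, $h^2<2\alpha$.

\begin{theorem}[Positivity]\label{pos}
Assume (A1)--(A3), and let $Y$ be the solution of \eqref{state}.
\begin{itemize}
\item[(i)] $Y>0$ almost everywhere.
\item[(ii)] If (A4) holds too, then almost surely $Y(t,x)>0$ for all $(t,x)\in(0,T]\times D$.
\end{itemize}
\end{theorem}

To prove (ii) we look backwards in time from a possible zero and compare with a Bessel process, path by path. The zero is a random point, so we first need a description of the noise that holds at all zeros simultaneously. Estimates of the noise near the zeros of a solution play a similar role in \cite{MPS}.

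Let $(S,K,F)$ be the triple that drives $Y$, let $N(t)=\int_0^tP_{t-r}S\,dB(r)$, and put
\[
\Sigma=S_0(W),\qquad I(s,t,x)=N(t,x)-P_{t-s}N(s)(x).
\]
By \eqref{conv}, $I$ is a H\"older continuous version of $\int_s^tP_{t-r}S(x)\,dB(r)$.

\begin{lemma}\label{noise}
Assume (A1), (A2) and (A4). There is $\lambda\in(0,1/2)$ such that almost surely, for every $(t,x)\in(0,T]\times D$ with $Y(t,x)=0$,
\[
I(s,t,x)=\Sigma(t,x)\big(B(t)-B(s)\big)+O\big((t-s)^{1/2+\lambda}\big)\qquad\text{as }s\uparrow t .
\]
\end{lemma}

\dproof By \eqref{conv} and the H\"older continuity of $\xi$, there are a small $\lambda>0$ and a random variable $\Lambda$ with all moments such that
\begin{equation}\label{hold}
|V(r,y)-V(s,x)|+|\Sigma(r,y)-\Sigma(s,x)|\le\Lambda\big(|r-s|+|y-x|^2\big)^{3\lambda}.
\end{equation}
Put $Q(s,t,x)=I(s,t,x)-\Sigma(s,x)(B(t)-B(s))$. This field is H\"older continuous, of order $\lambda'$ say. For fixed $(s,t,x)$,
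\[
Q(s,t,x)=\int_s^t\big(P_{t-r}S(x)-\Sigma(s,x)\big)dB(r).
\]
Let $0\le t-s\le\delta\le1$ and $A=\{V(s,x)\le\delta^{2\lambda}\}\in\mathcal F_s$. Since $|S-\Sigma|\le C_0V$, the integrand is bounded on $A$ by $C(1+\Lambda)\delta^{2\lambda}$. The BDG and Chebyshev inequalities give
\[
P\big(A\cap\{|Q(s,t,x)|>\delta^{1/2+\lambda}\}\big)\le C_p\delta^{\lambda p}\qquad\text{for all }p\ge2 .
\]
Take $\delta=2^{-k}$ and a grid of such triples $(s,t,x)$, with $|x|\le k$ and mesh $\delta^{2/\lambda'}$. Its cardinality is polynomial in $1/\delta$. By the Borel-Cantelli lemma, almost surely none of the above events occurs on the grid when $k$ is large.

Now let $Y(t,x)=0$ and $\delta/4\le t-s\le\delta/2$, with $k$ large. The nearest grid point $(s',t',x')$ satisfies $V(s',x')\le\Lambda\delta^{3\lambda}\le\delta^{2\lambda}$. Hence $|Q(s,t,x)|\le\delta^{1/2+\lambda}+O(\delta^2)$. Finally, replacing $\Sigma(s,x)$ by $\Sigma(t,x)$ costs at most $\Lambda\delta^{3\lambda}|B(t)-B(s)|=O(\delta^{1/2+\lambda})$.
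\fproof

We recall two facts from \cite[Chapter XI]{RY}. First, a Bessel process of dimension less than $2$ reaches $0$ almost surely. Second, for each $s_0$ and each sign, the Bessel equation of dimension $2$,
\begin{equation}\label{bes}
R(t)=\int_{s_0}^t\frac{dr}{2R(r)}\pm\big(B(t)-B(s_0)\big),\qquad t\ge s_0,
\end{equation}
has a continuous adapted solution which is almost surely positive for all $t>s_0$. We use these solutions for all rational $s_0$ at once. This device is familiar from the proof that SLE curves are simple for $\kappa\le4$ \cite{RS}.

\medskip
\noindent Proof of Theorem \ref{pos}.\quad
\emph{Step 1: there is no extinction.} On the torus put $\varpi=1$. On $\R^n$ put $\varpi=\sum_{j\ge0}2^{-j}\varpi_j$, where $\varpi_0=(1+|x|^2)^{-n}$ and $\varpi_{j+1}=\varpi_j^*$. Then $\varpi$ is positive and integrable, $|L\varpi|\le C\varpi$ and $\varpi^*\le2\varpi$. Since $c(0,0)=0$, we have $|b|+|\sigma|\le C(y+\oy)$. So both coefficients of the continuous It\^o process $M=\langle Y,\varpi\rangle$ are bounded by $CM$. Thus $M/M(0)$ is a stochastic exponential. Almost surely, the open set $O_t=\{x:Y(t,x)>0\}$ is therefore nonempty for all $t$.

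\emph{Step 2: proof of (i).} By continuity, $\{x:\oY(t,x)>0\}=O_t-\operatorname{supp}\rho$. By Lemma \ref{hell}(i) and (A3), $\oY=0$ a.e. on $\{Y=0\}$. So for almost every $(\omega,t)$ and every $y\in\operatorname{supp}\rho$, we have $O_t-y\subset O_t$ up to a null set. The same follows for finite sums of such $y$. Countably many of these translates cover $D$, which proves (i).

The same covering argument reduces (ii) to the following claim: almost surely there is no $(t,x)$ with $t>0$ and $Y(t,x)=0<\oY(t,x)$.

\emph{Step 3: a scalar inequality.} Let $\eps\to0$ in \eqref{super}, using $K_\eps\ge K$ and Lemma \ref{hell}(i). With $K^2/V=0$ on $\{V=0\}$, we obtain
\begin{equation}\label{super2}
V(t,x)\ge P_{t-s}V(s)(x)+\int_s^tP_{t-r}\Big(\frac{K^2}{2V}\Big)(x)\,dr-(t-s)\sup|F|+I(s,t,x).
\end{equation}
Almost surely this holds for all rational $(s,t,x)$, and then for all $(s,t,x)$ by continuity and Fatou's lemma. From now on fix $\omega$ outside all the exceptional null sets.

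Suppose that $t>0$ and $Y(t,x)=0<\oY(t,x)$. Write $\gamma=\Sigma(t,x)$, and choose $\kappa$ with $|\gamma|<\kappa<K_0(W(t,x))$. The function $m(r)=P_{t-r}V(r)(x)$ is continuous and nonnegative, and $m(t)=0$. The field $K$ dominates the bounded continuous field $K_0(W)-C_0V$, so $P_{t-r}K(r)(x)\ge\kappa$ for $r$ near $t$. By Lemma \ref{hell}(i) and the Cauchy-Schwarz inequality,
\[
\kappa^2\le m(r)\,P_{t-r}(K^2/V)(x)\qquad\text{for almost all $r$ near $t$}.
\]
Hence \eqref{super2} and Lemma \ref{noise} give, for $s$ near $t$,
\[
m(s)+\frac{\kappa^2}2\int_s^t\frac{dr}{m(r)}+\gamma\big(B(t)-B(s)\big)\le C(t-s)^{1/2+\lambda}.
\]
By the H\"older continuity of $B$, this implies $m(s)\le C(t-s)^{1/2-\lambda/2}$. Therefore $\int_s^tdr/m(r)\ge C^{-1}(t-s)^{1/2+\lambda/2}$, which is of larger order than the right-hand side. Since $\kappa^2>\gamma^2$, there is a rational $s_0\in(0,t)$ such that
\begin{equation}\label{scalar}
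m(s)+\frac{\gamma^2}2\int_s^t\frac{dr}{m(r)}+\gamma\big(B(t)-B(s)\big)<0\qquad\text{for all }s\in[s_0,t).
\end{equation}

\emph{Step 4: comparison.} If $\gamma=0$, \eqref{scalar} is impossible. Otherwise let $\widetilde R=|\gamma|R$, where $R$ solves \eqref{bes} with the sign of $\gamma$. Then $\widetilde R(s_0)=0\le m(s_0)$ and $\widetilde R(t)>0=m(t)$. Let $s\in[s_0,t)$ be the last time at which $\widetilde R\le m$. On $(s,t]$ we have $\widetilde R>m$, so by \eqref{scalar}
\[
\widetilde R(t)=\widetilde R(s)+\frac{\gamma^2}2\int_s^t\frac{dr}{\widetilde R(r)}+\gamma\big(B(t)-B(s)\big)<0 .
\]
This contradiction proves the claim.
\fproof

The next result shows that the constant $2$ is optimal. For $n=1$ its kernel is the mean over a ball of radius $1/2$.

\begin{theorem}\label{sharp}
Let $D$ be the torus, let $\rho$ be Lebesgue measure, and let $2\alpha<h^2<4\alpha$. Let $Y$ solve \eqref{ex} with $u=\beta=0$ and the strictly positive initial value $\xi=(\eps+1-\cos2\pi x_1)^2$. Then
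\[
P\big(Y(t,0)=0<\oY(t,0)\text{ for some }t\in(0,T]\big)\to1\qquad\text{as }\eps\downarrow0 .
\]
\end{theorem}

\dproof Here $\oY=M(t)=\int_DY(t,x)dx$ and $M(0)\ge3/2$. As in Step 1 above, $M>0$, and $\log M$ is an It\^o process with coefficients bounded uniformly in $\eps$. Choose $a$ with $0<\alpha/2-h^2/8<a<h^2/8$. Until it reaches $0$, let $R$ solve
\[
dR=\frac{aM}R\,dt+\frac h2\sqrt M\,dB,\qquad R(0)=\eps .
\]
This is a Bessel process of dimension $1+8a/h^2<2$, run with the clock $\frac{h^2}4\int_0^tM\,dr$.

Put $\phi=1-\cos2\pi x_1$ and $\widehat Y=(R+\phi)^2$. Then $\widehat Y(0)=\xi$ and
\[
d\widehat Y=(L\widehat Y+\widehat b)dt+h\sqrt{M\widehat Y}\,dB,\qquad
\widehat b=\Big(2a+\frac{h^2}4+\frac{2a\phi}R\Big)M-L\widehat Y .
\]
We have $L\widehat Y=|\nabla\phi|^2+(R+\phi)\Delta\phi\le12\pi^2(R+\phi)$. With $a_1=2a+h^2/4-\alpha\in(0,2a)$, it follows that
\[
\widehat b-\alpha M\ge(R+\phi)\big(a_1M/R-12\pi^2\big).
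\]
Let $\tau$ be the first time at which $R=0$, $R\ge a_1/(12\pi^2)$, $M\le1$ or $t=T$. Then $\widehat b\ge\alpha M$ before $\tau$.

Let $\tau_j=\tau\wedge\inf\{t:R\le1/j\}$. Up to $\tau_j$, the difference $Y-\widehat Y$ agrees with the solution of $dX=(LX+\mu)dt+\nu\,dB$, $X(0)=0$, where
\[
\mu=(\alpha M-\widehat b)\mathbf 1_{t<\tau_j}\le0,\qquad
\nu=h\sqrt M\big(\sqrt Y-\sqrt{\widehat Y}\big)\mathbf 1_{t<\tau_j},\qquad \nu^2\le h^2M|X|.
\]
Take the functions of \cite{YW}: convex nondecreasing $\Phi_k\in C^2(\R)$ with $0\le\Phi_k(z)\uparrow z^+$ and $|z|\Phi_k''(z)\le2/k$. Lemma \ref{ito} gives $\E\Phi_k(X(t,x))\le C/k$, so $X\le0$. Letting $j\to\infty$, we get $Y\le\widehat Y$ on $[0,\tau]$. In particular $Y(\tau,0)=0$ if $R(\tau)=0$.

For small $\delta\in(0,T)$, we have $M>1$ on $[0,\delta]$ with probability close to $1$, uniformly in $\eps$. On this event the clock at time $\delta$ exceeds $h^2\delta/4$. By scaling, the Bessel process started at $\eps$ reaches $0$ before time $h^2\delta/4$ and before level $a_1/(12\pi^2)$, with probability tending to $1$. Hence $P(R(\tau)=0)\to1$.
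\fproof

\section{The optimization problem}

Let $U$ be a compact convex subset of a Euclidean space, and let $\cU$ be the set of predictable $U$-valued fields $u(t,x)$. We now let $c=c(v,w,u)$, so the control may enter both $b$ and $\sigma$. The cost is
\[
J(u)=\E\Big[\iint f(t,x,Y,\oY,u)+\int_Dg(x,Y(T),\oY(T))dx\Big].
\]
\textbf{Assumptions on $(c,f,g)$.}
\begin{itemize}
\item[(A5)] (A1) and (A2) hold uniformly in $u$, $c$ is $C^1$ in $(v,w,u)$, and $|c_u|\le C(\sqrt\chi+v+w)$.
\item[(A6)] $f$ is predictable, $g$ is $\mathcal F_T$-measurable, and both are $C^1$ in $(y,\oy,u)$. For some polynomial $\Pi(y,\oy)$,
\[
|f_y|+|f_{\oy}|+|g_y|+|g_{\oy}|\le\Pi,\quad |f|+|f_u|\le(\chi+y+\oy)\Pi,\quad |g|\le(\chi(T)+y+\oy)\Pi .
\]
\end{itemize}
For instance, (A5) allows $\alpha,h,\beta$ in \eqref{ex} to be $C^1$ functions of the control, with $h^2<4\alpha$ on $U$.

\begin{problem}\label{prob}
Minimise $J(u)$ over $u\in\cU$.
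\end{problem}

Throughout this section we assume (A5) and (A6), and we fix $u\in\cU$ whose state satisfies
\begin{equation}\label{ae}
Y>0\quad\text{almost everywhere}.
\end{equation}
This is automatic under (A3), by Theorem \ref{pos}(i). By Lemma \ref{hell}(i) it is also automatic if $K(0,w,u)>0$ for all $w\ge0$. We do not assume (A4).

By \eqref{ae} and Fubini's theorem, $\oY>0$ a.e. So the derivatives of $b$ and $\sigma$ along $(Y,\oY,u)$ exist a.e., although they are in general unbounded. Below, all coefficients are evaluated along $(Y,\oY,u)$.

\subsection{The linearised equation}

Put $\Gamma=K+V$, so that $|c|\le C\Gamma$. In Example \ref{model}, $\Gamma^2$ is comparable to $Y+\oY$. Let $\mathcal H$ be the Hilbert space of predictable pairs $(\varphi,\psi)$ with
\[
\|(\varphi,\psi)\|_{\mathcal H}^2=\|\varphi/\Gamma\|^2+\|\psi/V\|^2<\infty .
\]
For $(\varphi,\psi)\in\mathcal H$ consider
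\begin{equation}\label{lin}
\begin{cases}
dZ=\big(LZ+b_yZ+b_{\oy}\oZ+\varphi\big)dt+\big(\sigma_yZ+\sigma_{\oy}\oZ+\psi\big)dB,\\
Z(0)=0,\qquad \Gamma Z/Y\in\LL^2 .
\end{cases}
\end{equation}
To see that this makes sense, define, for fields $\dot V$ and $\dot c=(\dot S,\dot K,\dot F)$,
\[
\mu(\dot V,\dot c)=2(S\dot S+K\dot K+F\dot V+V\dot F),\qquad \nu(\dot V,\dot c)=2(S\dot V+V\dot S).
\]
The elements of $\mathcal H$ are exactly the pairs $(\mu(0,a),\nu(0,a))$ with $a\in(\LL^2)^3$. Indeed, we can take $a_1=\psi/(2V)$ and $a_2=a_3=(\varphi-2Sa_1)/(2\Gamma)$, and then $\|a\|\le C\|(\varphi,\psi)\|_{\mathcal H}$. By the chain rule, \eqref{lin} reads $dZ=(LZ+\mu(\dot V,\dot c))dt+\nu(\dot V,\dot c)dB$, where
\begin{equation}\label{dots}
\dot V=\frac Z{2V},\qquad\dot W=\frac{\oZ}{2W},\qquad\dot c=c_v\dot V+c_w\dot W+a .
\end{equation}
The Cauchy-Schwarz inequality gives $\oZ^2/\oY\le\overline{Z^2/Y}$, so $|\dot W|_2\le|\dot V|_2$.

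Let $\tau_k=\inf\{t:\sup_x(Y+\chi)>k\}$. Almost surely $\tau_k=\infty$ for large $k$. Before $\tau_k$ the fields $V$ and $c$ are bounded, so $\mu$ and $\nu$ are square integrable there. We thus understand $Z$ as a continuous $L^2(D)$-valued mild solution up to each $\tau_k$. Put
\[
\ell(Z)=\E\Big[\iint(f_yZ+f_{\oy}\oZ)+\int_D\big(g_yZ(T)+g_{\oy}\oZ(T)\big)dx\Big].
\]

\begin{lemma}\label{diff}
\begin{itemize}
\item[(i)] For every $(\varphi,\psi)\in\mathcal H$, equation \eqref{lin} has a unique solution. With $Z^2/Y=\lim_{\eps\downarrow0}Z^2/(Y+\eps)$,
\begin{equation}\label{fisher}
\sup_t\E\int_D\frac{Z(t)^2}{Y(t)}dx+\|\Gamma Z/Y\|^2\le C\|(\varphi,\psi)\|_{\mathcal H}^2 .
\end{equation}
\item[(ii)] Let $u'\in\cU$ and $u^\theta=u+\theta(u'-u)$. If $Z$ solves \eqref{lin} with $\varphi=b_u\cdot(u'-u)$ and $\psi=\sigma_u\cdot(u'-u)$, then
\[
\lim_{\theta\downarrow0}\frac{J(u^\theta)-J(u)}\theta=\ell(Z)+\E\iint f_u\cdot(u'-u).
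\]
\end{itemize}
\end{lemma}

\dproof \emph{Step 1: every solution satisfies \eqref{fisher}.} The function $\Phi_\eps(y,z)=z^2/(4(y+\eps))$ is convex. For $X=(Y,Z)$ and $Y_\eps=Y+\eps$,
\[
\mathcal A\Phi_\eps=\frac{Z\mu}{2Y_\eps}-\frac{Z^2b}{4Y_\eps^2}+\frac1{4Y_\eps}\Big(\nu-\frac{Z\sigma}{Y_\eps}\Big)^2 .
\]
Apply It\^o's formula to $\int_D\Phi_\eps(P_\eta Y,P_\eta Z)dx$ up to $t\wedge\tau_k$. After integration by parts, the terms containing $L$ have a nonpositive sum, by convexity. The stochastic integral has mean zero, because $\E\sup_{r\le T\wedge\tau_k}|Z(r)|_2^2<\infty$. Let $\eta\to0$. Each remaining term is a product of two factors that converge in $L^2$ and a bounded factor that converges a.e. Hence
\begin{equation}\label{itoZ}
\E\int_D\Phi_\eps(Y,Z)(t\wedge\tau_k)\,dx\le\E\int_0^{t\wedge\tau_k}\!\int_D\mathcal A\Phi_\eps\,dx\,dr .
\end{equation}
Since $|c|\le C\Gamma$ and $V\le\Gamma$, we have $|\mathcal A\Phi_\eps|\le C((\Gamma\dot V/V)^2+|\dot c|^2)\in\LL^1$. By \eqref{ae}, as $\eps\to0$ the field $\mathcal A\Phi_\eps$ converges a.e. to
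\begin{multline*}
\frac{2\dot V}V\big(S\dot S+K\dot K+F\dot V+V\dot F\big)-\frac{\dot V^2}{V^2}\big(S^2+K^2+2VF\big)+\Big(\dot S-\frac{S\dot V}V\Big)^2\\
=\dot S^2+\dot K^2+2\dot V\dot F-\Big(\dot K-\frac{K\dot V}V\Big)^2
\le C\big(|\dot c|^2+\dot V^2\big)-\frac12\Big(\frac{K\dot V}V\Big)^2 .
\end{multline*}
Let $\eps\to0$ and $k\to\infty$ in \eqref{itoZ}. Since $|\dot c|_2\le C|\dot V|_2+|a|_2$, Gronwall's lemma gives \eqref{fisher}. Uniqueness follows by linearity.

\emph{Step 2: difference quotients.} Let $e=(e_1,0,e_3)$ be a bounded predictable field. The triple $c(v,w,u^\theta)+\theta ve$ satisfies (A1) and (A2) uniformly in $\theta\in[0,1]$. Let $Y^\theta$ be the corresponding solution and $c^\theta=(S^\theta,K^\theta,F^\theta)$ the triple that drives it. Let $Z^\theta,\dot V^\theta,\dot W^\theta,\dot c^\theta$ be the difference quotients of $Y^\theta,V^\theta,W^\theta,c^\theta$ at $\theta=0$. By (A5),
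\[
|c^\theta-c|\le C\big(|V^\theta-V|+|W^\theta-W|\big)+C\theta(\sqrt\chi+V+W).
\]
So \eqref{H} and Gronwall's lemma show that $\dot V^\theta,\dot W^\theta,\dot c^\theta$ and
\[
d^\theta=\frac{V\dot K^\theta-K\dot V^\theta}{\sqrt{VV^\theta}}\,\mathbf 1_{VV^\theta>0}
\]
are bounded in $\LL^2$, and that $\dot V^\theta(T),\dot W^\theta(T)$ are bounded in $L^2(\Omega\times D)$. As in Step 3 of the proof of Theorem \ref{exist}, for every $p\ge1$,
\begin{equation}\label{unif}
\E\sup_{t,x}|Y^\theta-Y|^p+\sup_t\E|Y^\theta(t)-Y(t)|_p^p\to0 .
\end{equation}

From any sequence $\theta\downarrow0$ choose a subsequence along which $Y^\theta\to Y$ uniformly almost surely and the above bounded families converge weakly. Call the limits $\dot V,\dot W,\dot c,d,\dot V_T,\dot W_T$. By the mean value formula, $\dot c^\theta=c_v^\theta\dot V^\theta+c_w^\theta\dot W^\theta+a^\theta$. Here the averaged derivatives $c_v^\theta,c_w^\theta$ converge boundedly and a.e. to $c_v,c_w$, and
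\[
a^\theta\to a=c_u\cdot(u'-u)+Ve\qquad\text{in }\LL^2 .
\]
Hence $\dot c=c_v\dot V+c_w\dot W+a$.

By Lemma \ref{hell}(i), the identity $\sqrt{VV^\theta}\,d^\theta=V\dot K^\theta-K\dot V^\theta$ holds a.e., also where $V^\theta=0$. In the limit it becomes $Vd=V\dot K-K\dot V$. Thus $K\dot V/V=\dot K-d$, and so
\begin{equation}\label{inclass}
\Gamma\dot V/V\in\LL^2 .
\end{equation}

\emph{Step 3: the limit solves \eqref{lin}.} Apart from $LZ^\theta$, the drift and noise coefficients of $Z^\theta$ are
\[
\mu(\dot V^\theta,\dot c^\theta)+\theta\big((\dot S^\theta)^2+(\dot K^\theta)^2+2\dot V^\theta\dot F^\theta\big)
\quad\text{and}\quad
\nu(\dot V^\theta,\dot c^\theta)+2(V^\theta-V)\dot S^\theta .
\]
Test the mild equation against $\phi\in C_c^\infty(D)$. The drift remainder is $O(\theta)$ in $L^1(\Omega)$. By the BDG inequality, the noise remainder has $L^1(\Omega)$-norm at most $C(\E\sup|V^\theta-V|^2)^{1/2}\|\dot S^\theta\|$, which tends to $0$ by \eqref{unif}. The main terms, stopped at $\tau_k$, are bounded linear maps of $(\dot V^\theta,\dot c^\theta)$ into $L^2(\Omega)$, so they converge weakly. All these bounds are uniform in $t$.

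Let $Z$ be the mild solution of $dZ=(LZ+\mu(\dot V,\dot c))dt+\nu(\dot V,\dot c)dB$ with $Z(0)=0$. We have shown that $\langle Z^\theta(t),\phi\rangle\to\langle Z(t),\phi\rangle$ weakly in $L^1(\{\tau_k=\infty\})$ for every $t$ and $k$. On the other hand, $Z^\theta=(V^\theta+V)\dot V^\theta$ and $\oZ^\theta=(W^\theta+W)\dot W^\theta$. Therefore
\[
Z=2V\dot V,\quad\oZ=2W\dot W,\quad Z(T)=2V(T)\dot V_T,\quad\oZ(T)=2W(T)\dot W_T .
\]
So \eqref{dots} holds. By \eqref{inclass}, $Z$ solves \eqref{lin} with $(\varphi,\psi)=(\mu(0,a),\nu(0,a))$.

\emph{Step 4: proof of (i).} Taking $u'=u$, we obtain solutions for all pairs $(2VSe_1+2Ye_3,\,2Ye_1)$. These form a dense subspace of $\mathcal H$. Indeed, the bounded multiples of an a.e. positive element of $\LL^2$ are dense in $\LL^2$. Applied to $Y/\Gamma$, this puts all pairs $(\varphi,0)$ in the closure. Applied to $V$, it then does the same for all pairs $(0,\psi)$. Existence for all of $\mathcal H$ now follows from \eqref{fisher}, since convergence of $\Gamma Z/Y$ and $a$ in $\LL^2$ implies convergence of $\mu$ and $\nu$ in $\LL^2$ before each $\tau_k$.

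\emph{Step 5: proof of (ii).} Take $e=0$. With averaged derivatives again, the difference quotient of $f$ equals
\[
f_y^\theta(V^\theta+V)\dot V^\theta+f_{\oy}^\theta(W^\theta+W)\dot W^\theta+f_u^\theta\cdot(u'-u).
\]
By (A6), \eqref{unif} and the generalised dominated convergence theorem, $f_y^\theta(V^\theta+V)\to2Vf_y$ and $f_{\oy}^\theta(W^\theta+W)\to2Wf_{\oy}$ in $\LL^2$, and $f_u^\theta\to f_u$ in $\LL^1$. The same applies to $g$ at time $T$. This gives (ii) along the subsequence. By uniqueness of $Z$, the limit does not depend on the subsequence.
\fproof

\subsection{The Hamiltonian and the singular adjoint BSPDE}

The Hamiltonian is $H=f+bp+\sigma q$, and the adjoint equation is
\begin{equation}\label{bspde}
dp=-\big(Lp+H_y+(H_{\oy})^*\big)dt+q\,dB,\qquad p(T)=g_y+(g_{\oy})^* .
\end{equation}
Its coefficients blow up at the zeros of $Y$. In the spirit of \cite{LZ}, we call $(p,q)$ a \emph{transposition solution} if $\Gamma p,\,Vq\in\LL^2$ and
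\begin{equation}\label{dual}
\ell(Z)=\E\iint(p\varphi+q\psi)\qquad\text{for all }(\varphi,\psi)\in\mathcal H,
\end{equation}
where $Z$ solves \eqref{lin}. Part (ii) below shows that such a pair solves \eqref{bspde} in the usual weak sense on the open set $\{Y>0\}$.

\begin{theorem}\label{adj}
Assume (A5), (A6) and \eqref{ae}.
\begin{itemize}
\item[(i)] Equation \eqref{bspde} has a unique transposition solution.
\item[(ii)] Let $\phi\in C_c^\infty(D)$ and $s\in[0,T)$. Let $\tau$ be the first time in $[s,T]$ at which $Y$ has a zero in $\operatorname{supp}\phi$, with $\tau=\infty$ if there is none. On $[s,T]\cap[s,\tau)$ the process $\langle p,\phi\rangle$ has a continuous version with
\[
d\langle p,\phi\rangle=-G\,dt+\langle q,\phi\rangle dB,\qquad G=\langle p,L\phi\rangle+\langle H_y,\phi\rangle+\langle H_{\oy},\overline\phi\rangle .
\]
On $\{\tau=\infty\}$ its terminal value is $\Xi=\langle g_y,\phi\rangle+\langle g_{\oy},\overline\phi\rangle$.
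\end{itemize}
If (A3) and (A4) hold, then $\tau=\infty$ almost surely for every $s>0$.
\end{theorem}

\dproof (i): By (A6), the fields $Vf_y$, $Wf_{\oy}$, $V(T)g_y$ and $W(T)g_{\oy}$ are square integrable. So $(\varphi,\psi)\mapsto\ell(Z)$ is a bounded linear functional on $\mathcal H$, by \eqref{fisher}. The Riesz representation theorem gives a unique $(p,q)$.

(ii): Let $\varsigma$ be the first time in $[s,T]$ at which $\min_{\operatorname{supp}\phi}Y<1/k$ or $\sup_x(Y+\chi)>k$, with $\varsigma=\infty$ if there is none. Put
\[
\varsigma'=\varsigma\wedge T,\qquad A=\{\E[\varsigma'-s\,|\,\mathcal F_s]\ge1/j\}.
\]
On $[s,\varsigma')$ the processes $G$, $\langle p,\phi\rangle$ and $\langle q,\phi\rangle$ are bounded by $C(|\Gamma p|_2+|Vq|_2+|Vf_y|_2+|Wf_{\oy}|_2)$, so they are square integrable.

Let $\eta_1,\eta_2$ be square integrable predictable processes vanishing outside $A\times(s,\varsigma']$. Put $\eta(t)=\int_0^t\eta_1dr+\int_0^t\eta_2dB$ and
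\[
\mathcal I(\eta_1,\eta_2)=\E\int_s^{\varsigma'}\big(\eta_1\langle p,\phi\rangle+\eta_2\langle q,\phi\rangle-\eta G\big)dt .
\]
Suppose that $\eta(\varsigma')=0$ on $\{\varsigma\le T\}$. Then $Z=\eta\phi$ solves \eqref{lin} with
\[
\varphi=\eta_1\phi-\eta\big(L\phi+b_y\phi+b_{\oy}\overline\phi\big),\qquad
\psi=\eta_2\phi-\eta\big(\sigma_y\phi+\sigma_{\oy}\overline\phi\big).
\]
This pair belongs to $\mathcal H$, by the formulas for $\mu$ and $\nu$ and the definition of $\varsigma$. So \eqref{dual} gives
\begin{equation}\label{I}
\mathcal I(\eta_1,\eta_2)=\E\big[\eta(\varsigma')\,\Xi\,\mathbf 1_{\varsigma=\infty}\big].
\end{equation}

The map $(\eta_1,\eta_2)\mapsto\eta(\varsigma')$ is onto $L^2(A,\mathcal F_{\varsigma'})$. To reach $\zeta$, take $\eta_1=\E[\zeta|\mathcal F_s]/\E[\varsigma'-s|\mathcal F_s]$ on $A\times(s,\varsigma']$ and find $\eta_2$ by martingale representation. By \eqref{I}, the bounded functional $\mathcal I$ vanishes on the kernel of this map. Hence $\mathcal I=\E[\eta(\varsigma')\Xi']$ for all $(\eta_1,\eta_2)$, with some $\Xi'\in L^2(A,\mathcal F_{\varsigma'})$. By \eqref{I} again, $\Xi'=\Xi$ on $A\cap\{\varsigma=\infty\}$.

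Solve $d\widetilde p=-G\,dt+\widetilde q\,dB$ with $\widetilde p(\varsigma')=\Xi'$ on $A\times[s,\varsigma']$. It\^o's formula for $\eta\widetilde p$ gives
\[
\E[\eta(\varsigma')\Xi']=\E\int_s^{\varsigma'}(\eta_1\widetilde p+\eta_2\widetilde q-\eta G)dt .
\]
Since $\eta_1,\eta_2$ are arbitrary, $(\widetilde p,\widetilde q)=(\langle p,\phi\rangle,\langle q,\phi\rangle)$ a.e. on $A\times[s,\varsigma']$. Let $j\to\infty$ and then $k\to\infty$ to obtain (ii).

The last assertion is Theorem \ref{pos}(ii).
\fproof

\subsection{A necessary maximum principle}

\begin{theorem}[Necessary Maximum Principle (I)]\label{mp}
Assume (A5) and (A6). Let $u\in\cU$ have a state satisfying \eqref{ae}, and let $(p,q)$ be given by Theorem \ref{adj}. Then $H_u\in\LL^1$, and for all $u'\in\cU$,
\begin{equation}\label{grad}
\lim_{\theta\downarrow0}\frac{J(u+\theta(u'-u))-J(u)}\theta=\E\iint H_u\cdot(u'-u).
\end{equation}
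If $u$ solves Problem \ref{prob}, then almost everywhere
\[
H_u(t,x)\cdot\big(z-u(t,x)\big)\ge0\qquad\text{for all }z\in U .
\]
In particular $H_u=0$ a.e. on the set where $u$ lies in the interior of $U$.
\end{theorem}

\dproof Each component of $(b_u,\sigma_u)=(\mu(0,c_u),\nu(0,c_u))$ lies in $\mathcal H$, so $H_u\in\LL^1$. Lemma \ref{diff}(ii) and \eqref{dual} give \eqref{grad}. If $u$ is optimal, the limit is nonnegative. Fix $z\in U$, and take $u'=z$ on the predictable set $\{H_u\cdot(z-u)<0\}$ and $u'=u$ elsewhere. Then \eqref{grad} shows that this set is null. Finally let $z$ run through a countable dense subset of $U$.
\fproof

\subsection{Controls which do not depend on $x$}

Let $\overline{\cU}$ be the set of controls in $\cU$ that depend on $(\omega,t)$ only.

\begin{theorem}[Necessary Maximum Principle (II)]
Assume (A5) and (A6). If $u$ minimises $J$ over $\overline{\cU}$ and its state satisfies \eqref{ae}, then for almost every $(\omega,t)$,
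\[
\int_DH_u(t,x)dx\cdot\big(z-u(t)\big)\ge0\qquad\text{for all }z\in U .
\]
\end{theorem}

\dproof Apply \eqref{grad} with $u'\in\overline{\cU}$, and argue as above with $\int_DH_u\,dx$ in place of $H_u$.
\fproof

\section{Application to optimal vaccination}

Let the density of infected individuals follow \eqref{ex}, with $h^2<4\alpha$, $\xi\ne0$ and $\rho$ uniform on a ball. The vaccination rate takes values in $U=[0,u_{\max}]$, and the cost is
\[
J(u)=\E\Big[\frac{\varrho}2\iint u^2Y+\int_Dg(x,Y(T,x))dx\Big],
\]
where $\varrho>0$ is a constant and $g$ satisfies (A6). Assumptions (A3) and (A5) hold, and
\[
H=\frac\varrho2u^2y+(\alpha\oy-uy)p+\big(h\sqrt{y\oy}+\beta y\big)q .
\]
The adjoint equation is
\[
dp=-\Big[Lp+\alpha p^*-up+\frac\varrho2u^2+\beta q+\frac h2\,q\sqrt{\oY/Y}+\frac h2\Big(q\sqrt{Y/\oY}\Big)^*\Big]dt+q\,dB,\qquad p(T)=g_y .
\]
By Theorem \ref{adj} it has a unique transposition solution, with $\E\iint((Y+\oY)p^2+Yq^2)<\infty$. We have $H_u=Y(\varrho u-p)$, and Theorem \ref{pos}(i) allows us to divide by $Y$. So by Theorem \ref{mp}, every optimal control satisfies
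\begin{equation}\label{opt}
\widehat u=\min\{u_{\max},\,p^+/\varrho\}\qquad\text{a.e.}
\end{equation}

Suppose finally that $g(x,y)=g_0(x)y$, with $g_0$ bounded and deterministic, as in \cite[Section 5]{AHMO}. The function $\Theta(p)=\min_{z\in U}(\varrho z^2/2-zp)$ is Lipschitz, so the deterministic equation
\begin{equation}\label{pde}
\partial_tp+Lp+\alpha p^*+\Theta(p)=0,\qquad p(T)=g_0,
\end{equation}
has a unique bounded mild solution. Pairing it with the mild equation for $\E Y$ gives, for every $u\in\cU$,
\[
J(u)=\langle\xi,p(0)\rangle+\E\iint Y\Big(\frac\varrho2u^2-up-\Theta(p)\Big).
\]
The bracket is nonnegative and vanishes only at \eqref{opt}, and $Y>0$ a.e. Hence \eqref{opt}, with $p$ given by \eqref{pde}, is the unique optimal control. It does not depend on $\beta$, nor on $h$ in the range $h^2<4\alpha$.

Equation \eqref{pde} differs in two respects from the equation displayed in \cite[Section 5]{AHMO}. The interaction enters through the non-local term $\alpha p^*$. Also, where the constraint is inactive, the quadratic term is $\Theta(p)=-p^2/(2\varrho)$, with a negative sign.

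\end{document}
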